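# Strong NP-hardness of Discounted State Estimation with Event-triggered Communication for Linear Gaussian Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor runs a Kalman filter on a linear time-invariant Gaussian system and pays a fixed price for each estimate it sends to a remote estimator. We prove that computing the least discounted sum of estimation error and communication cost, over all causal triggers and estimators, is strongly NP-hard. Unless P = NP, this cost has no fully polynomial approximation scheme, and the saving over the best design with a Kalman-like remote estimator cannot be approximated within any constant factor in polynomial time. The state dimension, the discount factor and the initial covariance are part of the input. The proof uses the transient of the sensor's filter and does not cover the steady-state problem. Over a finite horizon, with time-varying prices and time-varying, possibly singular, noise covariances and error weights, the same conclusions hold in state dimension 17. The main tool is a construction that turns Gaussian noise and quadratic costs into a double-well cost, whatever the remote estimator does.

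## I. Introduction

Under event-triggered communication (ETC), a sensor decides from its own data when to transmit. The absence of a packet is then informative. The best estimator depends on the trigger, and the best trigger depends on the estimator. A basic question is whether the jointly optimal tradeoff between error and communication can be computed efficiently.

One line of work fixes a Kalman-like remote estimator, which propagates the last packet through the model. The optimal trigger is then given by dynamic programming [2], and [3] gives a tractable trigger within a factor of six of it. Bian, Chen and Li [1] restrict the trigger instead, to thresholds on a cumulative innovation statistic. Their minimum mean square error (MMSE) estimator is again Kalman-like. With monotone thresholds and a steady-state local filter, they compute the best thresholds and their cost through a Markov decision process.

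A second line of work studies the joint problem. Symmetric triggers and Kalman-like estimators are optimal for scalar systems [4], and for scaled orthogonal dynamics with isotropic noise [5]. Alternating optimization is studied in [6], [7]. For a related control model, [8] states that a symmetric trigger with a linear estimator is globally optimal in every dimension. Our instances show that no such statement holds for the problem considered here.

The closest hardness results known to us place combinatorial structure in the probability distribution, as in the discrete Witsenhausen problem [9], or in a choice among many sensors [10]. Our problem has one sensor, Gaussian noise and a quadratic error. We know of no earlier hardness result in this setting.

The contributions are the following.

1) We prove that the discounted criterion of [1], minimized over all causal triggers and with the filter transient retained, is strongly NP-hard (Theorem 1). The hard systems are stable and observable, and all their covariances are positive definite.

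2) In the same model, the loss caused by the Kalman-like estimator is NP-hard to approximate within any constant factor. This holds on instances whose best Kalman-like cost is supplied with the input, to the relevant accuracy.

3) For finite-horizon problems with time-varying prices, weights and noise covariances, both results hold in a fixed dimension (Theorem 2).

Section II states the model. Section III introduces stopping programs and constructs the double-well cost. Section IV encodes the maximum cut problem. Section V converts the result into an estimation problem and proves the theorems. Section VI illustrates the construction.

*Notation:* $a^+=\max(a,0)$, $\|\cdot\|$ is the Euclidean norm, and $\|Y\|_2=(\mathbb E\|Y\|^2)^{1/2}$. The indicator of an event is $\mathbf 1(\cdot)$. Constants in $O(\cdot)$ are absolute.

## II. System model

The plant and the sensor are
$$x_{k+1}=Ax_k+w_k\quad(k\ge0),\qquad y_k=Cx_k+v_k\quad(k\ge1).$$

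**Assumption 1.** The vectors $x_0\sim\mathcal N(0,P_0)$, $w_k\sim\mathcal N(0,Q)$ and $v_k\sim\mathcal N(0,R)$ are mutually independent, and $P_0,Q,R$ are positive definite.

**Assumption 2.** The pair $(A,C)$ is observable.

The sensor computes $\hat x^L_k=\mathbb E[x_k\mid y_1,\dots,y_k]$ and sends it when $\gamma_k=1$. A trigger chooses $\gamma_k\in\{0,1\}$ from $y_1,\dots,y_k$ and private randomness. A remote estimator chooses $\hat x_k$ as a function of $\gamma_1,\dots,\gamma_k$ and the packets received.

**Problem 1.** Given rational $A,C,P_0,Q,R$, a price $\kappa>0$ and a discount factor $0<\alpha<1$, compute
$$J^*=\inf\ \mathbb E\sum_{k\ge1}\alpha^{k-1}\big(\|x_k-\hat x_k\|^2+\kappa\gamma_k\big),$$
where the infimum is over all triggers and estimators.

For each trigger the best estimator is the MMSE estimator, so this is the criterion of [1]. We impose neither the threshold family nor the steady-state assumption used there.

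Let $J^K$ be the infimum over triggers when the estimator is Kalman-like:
$$\hat x_0=0,\qquad \hat x_k=(1-\gamma_k)A\hat x_{k-1}+\gamma_k\hat x_k^L .$$
We call $J^K-J^*\ge0$ the *signaling gain*. Two questions are addressed below.

1) Can $J^*$ be approximated to relative error $\varepsilon$ in time polynomial in the input size and $1/\varepsilon$?

2) Can the order of magnitude of the signaling gain be determined efficiently?

## III. Stopping programs and the double-well cost

This section describes the interval before a transmission as a stopping problem. It then shows that such problems can simulate two random signs with Gaussian variables.

**Definition 1.** A *program* $\Pi$ has stages $t=1,\dots,T$. Stage $t$ reveals an independent random vector $\xi_t$, possibly empty. It has a constant $\mu_t\in\mathbb R$ and a vector output $Y_t$ that is linear in $\xi_1,\dots,\xi_t$. For deterministic *offsets* $c_t$ and a stopping time $\tau\in\{1,\dots,T+1\}$, the payoff is
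$$\mathbb E\sum_{t<\tau}\big(\mu_t-\|Y_t-c_t\|^2\big).$$
Its supremum over $(c,\tau)$ is $\mathrm{OPT}(\Pi)$. Its supremum over $\tau$ with $c=0$ is $\mathrm{OPT}_0(\Pi)$. The program is *Gaussian* if every $\xi_t$ is standard Gaussian. Its *size* is a common bound on $T$, the dimensions and the absolute values of the coefficients.

The time $\tau$ will be the first transmission, and $c_t$ will be the estimate used during silence. We often specify a stage by its reward $\mu_t-\|Y_t\|^2$. Multiplying all rewards by a positive number gives another program.

Every real constant below is an explicit expression in normal quantiles and elementary integrals of dimension at most two. Bisection and quadrature compute these to inverse-polynomial accuracy in polynomial time. They are rounded in Section V.

The first two facts in the next lemma are the usual best responses; see [6].

**Lemma 1.**

1) For fixed offsets, the best payoff is $\mathbb EV_1$, where $V_{T+1}=0$ and
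$$V_t=\big(\mu_t-\|Y_t-c_t\|^2+\mathbb E[V_{t+1}\mid\xi_1,\dots,\xi_t]\big)^+ .$$
Independent side information does not increase it.

2) For fixed $\tau$, the best offsets are $c_t=\mathbb E[Y_t\mid\tau>t]$. With $0/0=0$, they give the payoff
$$\mathbb E\sum_{t<\tau}(\mu_t-\|Y_t\|^2)+\sum_t\frac{\|\mathbb E[Y_t\mathbf 1(\tau>t)]\|^2}{\Pr(\tau>t)}. \tag{1}$$

3) Replace $Y=(Y_t)$ by $Y'$, keeping the filtration. Then $\mathrm{OPT}$ and $\mathrm{OPT}_0$ change by at most $\|Y-Y'\|_2(\|Y\|_2+\|Y'\|_2)$.

**Proof:** Part 1 is backward induction, and part 2 follows by completing the square. For part 3, fix $\tau$. The quantity $(\mathbb E\sum_{t<\tau}\|Y_t\|^2)^{1/2}$ is a seminorm bounded by $\|Y\|_2$. So is the distance, in this seminorm, from $Y$ to the deterministic sequences. The triangle inequality gives the claim. ∎

### A. A double-well cost

Define
$$g(x)=\big((121-x^2)^+\big)^3,\qquad q(z)=17920-\frac{g(z+5)+g(z-5)}{100}.$$
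For $|z|\le6$ we have $g(z+5)+g(z-5)=2(96-z^2)^3+600z^2(96-z^2)$. For $|z|\ge6$ this sum is at most $g(1)$. Therefore
$$q(z)=\frac{(z^2-16)^2(z^2+44)}{50}\quad(|z|\le6),\qquad q(z)\ge640\quad(|z|\ge6). \tag{2}$$
Thus $q\ge0$, its only zeros are the nondegenerate minima $\pm4$, and $q(z)>100$ for $|z|\ge5$.

**Lemma 2.** Let $\varepsilon>0$ be smaller than a suitable absolute constant. Suppose some variables have already been revealed, and let $z$ be a scalar linear form in them. Let $\Pi$ be a program whose outputs may depend on these variables. For given offsets, let $V$ be its best conditional payoff given them, and assume $V\le2$.

One can place four stages before a rescaled copy of $\Pi$, using six new Gaussian variables and coefficients of size $\varepsilon^{-O(1)}$. The best conditional payoff $V'$ of the resulting program has two properties.

1) For any offsets in the four stages, there is a number $a$, depending only on those offsets, such that
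$$V'\le(V-q(z-a))^++O(\varepsilon).$$

2) If those offsets are zero, then $V'=(V-q(z))^++O(\varepsilon)$.

**Proof:** Put
$$S=\varepsilon^{-10},\qquad \phi=\frac1{S\sqrt{2\pi}},\qquad \lambda=\frac7{64\phi^2\varepsilon^9},\qquad \lambda'=\frac{6\varepsilon}{\pi^2\phi^4}.$$
Let $X_1,X_2\in\mathbb R$ and $X_3\in\mathbb R^4$ have independent $\mathcal N(0,S^2)$ entries, and write $s=X_2-X_1-z$. The stages are as follows, with $b$ chosen below.

| Stage | Revealed | Reward |
|---|---|---|
| 1 | nothing new | $-b$ |
| 2 | $X_1,X_2$ | $\lambda(25-X_1^2)$ |
| 3 | $X_3$ | $\lambda\lambda'(121-X_2^2-\Vert X_3\Vert^2)$ |
| 4 | nothing new | $\lambda\lambda'(\varepsilon^2-s^2-\Vert X_3\Vert^2)$ |

They are followed by $\Pi$ with its rewards multiplied by $2\lambda\lambda'\varepsilon^3/7$. Set
$$\rho^2=\varepsilon^2(1+2\varepsilon V/7),\qquad w(s)=\varepsilon\big((\rho^2-s^2)^+\big)^3 .$$

*Upper bound.* Translate $X_1$ and $X_2$ to remove their offsets in stages 2 and 3. Together with the offset of $s$, this replaces $z$ by some $z-a$, which we again call $z$. Each scalar density is still at most $\phi$.

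For any center $c$,
$$\int_{\mathbb R^4}(d-\|x-c\|^2)^+dx=\frac{\pi^2}6(d^+)^3 .$$
Use this identity and $(d+d'^+)^+\le d^++d'^+$ in Lemma 1. Whatever the offsets of $X_3$ are, the expected value on entering stage 3 is at most $\lambda(\varepsilon g(X_2)+w(s))$. Hence
$$V_2\le\lambda\big(25-X_1^2+\varepsilon g(X_2)+w(s)\big)^+ . \tag{3}$$

Split the positive part in (3) into three nonnegative terms: $(25-X_1^2)^+$, the increase caused by adding $\varepsilon g$, and the further increase caused by adding $w$. Bounding the densities gives
$$\mathbb EV_2\le\lambda\Big(\frac{500}3\phi+\phi^2I_1+\phi^2I_2\Big). \tag{4}$$
Here the expectation is over the new variables,
$$I_1=\frac43\int\big[(25+\varepsilon g(x))^{3/2}-125\big]dx,$$
and $I_2$ is the Lebesgue integral of the third term.

To evaluate $I_2$, use the coordinates $(s,X_1)$. Only $|s|\le2\varepsilon$ contributes. The third term lies in $[0,w(s)]$. It equals $w(s)$ when $X_1^2\le25+\varepsilon g(z+X_1+s)$, and it vanishes when $X_1^2$ exceeds that bound by $w(s)=O(\varepsilon^7)$.

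Since $g$ is bounded and Lipschitz, the two transitions occur at
$$X_1=\pm\Big(5+\frac{\varepsilon g(z\pm5)}{10}\Big)+O(\varepsilon^2).$$
Also,
$$\int w(s)\,ds=\frac{32}{35}\varepsilon\rho^7=\frac{32}{35}\varepsilon^8\big(1+\varepsilon V+O(\varepsilon^2)\big).$$
Multiplying the length of the $X_1$ interval by this integral, we obtain
$$\lambda\phi^2I_2=\frac1\varepsilon+V+\frac{g(z+5)+g(z-5)}{100}+O(\varepsilon).$$
Choose
$$b=\frac{500}3\lambda\phi+\lambda\phi^2I_1+\frac1\varepsilon+17920 .$$
Since $V'=(\mathbb EV_2-b)^+$, part 1 follows.

*Lower bound.* Let the offsets be zero, so that $a=0$. If $|z|>5$, then $(V-q(z))^+=0$ and nothing remains to be proved. Suppose $|z|\le5$.

If $|X_2|\le10.5$, the reward of stage 3 is positive whenever $\|X_3\|\le\rho$. The inequality used to separate stages 3 and 4 is then an equality. If $|X_2|>10.5$ and $w(s)>0$, then $|X_1|>5.4$, so the right side of (3) vanishes.

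The only loss in (3) and (4) therefore comes from replacing densities by $\phi$. Each replacement is made on a bounded set and has relative error $O(S^{-2})$. The total loss is $O(\lambda\phi S^{-2})=O(\varepsilon)$. ∎

Offsets can translate the two wells, but they cannot favor one of them. This is why the next construction survives optimization of the estimator.

### B. Two random signs

**Lemma 3.** Let the first block of $\Pi$ contain two uniform signs $\sigma_1,\sigma_2$. Suppose all other variables are standard Gaussian, and all variables are independent. Given $0<\varepsilon<1$, one can construct a Gaussian program $\Pi'$, with 14 Gaussian variables in place of the signs, and numbers $K$ and $0<a\le1$, such that
$$|\mathrm{OPT}(\Pi')-K-a\,\mathrm{OPT}(\Pi)|\le a\varepsilon .$$
The same inequality holds for $\mathrm{OPT}_0$. The size of $\Pi'$, $|K|$ and $1/a$ are polynomial in the size of $\Pi$ and $1/\varepsilon$.

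**Proof:** Reveal $z\sim\mathcal N(0,S_0^2I_2)$ first, and substitute $z/4$ for $\sigma$ in $\Pi$. Let $U(z;c)$ be the best conditional payoff. Then $0\le U\le M$, where $M=1+\sum_t|\mu_t|$.

Multiply the rewards by $\beta>0$ and prepend a stage with constant reward $\delta^2$, where $\delta^2+\beta M\le1$. Apply Lemma 2 with tolerance $\varepsilon'$, first for $z_2$ and then for $z_1$. Write $\bar q(z)=q(z_1)+q(z_2)$. Since $q\ge0$, for any offsets the resulting payoff is at most
$$\mathbb E\big(\delta^2+\beta U(z;c)-\bar q(z-z_0)\big)^++O(\varepsilon') \tag{5}$$
for some $z_0\in\mathbb R^2$. When the added stages have zero offsets, the best payoff equals (5) with $z_0=0$.

Let $\Omega=\{\bar q\le\delta^2\}$. By (2), it has three properties:

- It lies within $O(\delta)$ of the points $(\pm4,\pm4)$ and is invariant under each coordinate reflection.
- Its area $|\Omega|$ is at least a constant times $\delta^2$.
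- The set $\{\delta^2<\bar q\le\delta^2+\beta M\}$ has area $O(\sqrt{\beta M})$.

The last property follows by fixing one coordinate and using the nondegeneracy of the minima of $q$. Consequently, for any measurable $0\le f\le M$,
$$\int(\delta^2+\beta f-\bar q)^+=I_0+\beta\int_\Omega f+O\big((\beta M)^{3/2}\big),\qquad I_0=\int(\delta^2-\bar q)^+ . \tag{6}$$

The density of $z$ is at most $\psi=1/(2\pi S_0^2)$. On $[-5,5]^2$ it is at least $\psi(1-25/S_0^2)$. Moreover, a translation of the argument of $U$ can be absorbed into $c$, because the outputs are linear.

Let $\Pi_\Omega$ be $\Pi$ with $\sigma$ replaced by $z/4$, where $z$ is now uniform on $\Omega$. Put $K=\psi I_0$ and $a=\psi\beta|\Omega|$. Then (5) and (6) give
$$\frac{\mathrm{OPT}(\Pi')-K}{a}=\mathrm{OPT}(\Pi_\Omega)+O\Big(\frac{M^{3/2}\sqrt\beta}{\delta^2}+\frac{S_0^{-2}+\varepsilon'S_0^2}{\beta\delta^2}\Big),$$
and likewise for $\mathrm{OPT}_0$.

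Under the uniform law on $\Omega$, the signs of $z_1,z_2$ are independent, uniform, and independent of $(|z_1|,|z_2|)$. They differ from $z/4$ by $O(\delta)$. By parts 1 and 3 of Lemma 1, the optima of $\Pi_\Omega$ and $\Pi$ differ by at most $\delta$ times a polynomial in the size of $\Pi$.

Choose $\delta$, $\beta$, $1/S_0$ and $\varepsilon'$ sufficiently small, in that order. Inverse-polynomial values suffice. ∎

## IV. Encoding of the maximum cut problem

This section builds a hard program from two signs and two Gaussian variables. We use the following NP-complete problem [11]: given a simple graph $G$ with $m$ edges and an integer $1\le k_0\le m$, decide whether some cut contains at least $k_0$ edges. We call the instance *positive* if such a cut exists and *negative* otherwise.

### A. A quadratic function on intervals

Double the number of vertices of $G$ by adding isolated ones, and let $\nu$ be the new number. Add $4m$ parallel edges between every pair of vertices. Let $E$ be the number of edges of this multigraph, and put
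$$\eta=\frac1{4\nu E^2},\qquad \vartheta=m\nu+\frac{k_0-1/2}{\nu}.$$
The vertices and edges of the multigraph are called *items*. Each item $a$ receives an interval $I_a$ of *slots* in $\{1,\dots,2\nu\}$, a sign, a mass and a price.

| Item | $I_a$ | Sign $\chi_a$ | Mass $m_a$ | Price $\theta_a$ |
|---|---|---|---|---|
| vertex $i$ | $\{2i-1,2i\}$ | $+1$ | $1$ | $2+2\eta\vartheta$ |
| edge $ij$, $i<j$ | $\{2i,\dots,2j-1\}$ | $-1$ | $\eta$ | $2+2\nu E\eta$ |

For variables $s_a\in[-1,1]$, define
$$F(s)=\sum_{l=1}^{2\nu}\Big(\sum_{a:\,l\in I_a}\chi_a^{\,l+1}m_as_a\Big)^2-\sum_a\theta_am_a|s_a|,\qquad F^*=\max_sF(s).$$

**Lemma 4.** For a negative instance, $F^*=0$. For a positive instance, $F^*\ge\eta/2$.

**Proof:** Let $w_l$ be the sum of $s_e$ over the edges whose interval contains $l$. Expanding the squares gives
$$\begin{aligned}F={}&2\sum_i(s_i^2-|s_i|)+2\eta\Big[\sum_{e=ij}\big(s_e(s_j-s_i)-|s_e|\big)-\vartheta\sum_i|s_i|\Big]\\&+\eta^2\Big[\sum_lw_l^2-2\nu E\sum_e|s_e|\Big].\end{aligned}$$
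The first term is nonpositive and vanishes on $\{0,\pm1\}^\nu$. The last term lies in $[-\eta/2,0]$.

Maximizing the middle bracket over the edge variables gives
$$\sum_{e=ij}(|s_i-s_j|-1)^+-\vartheta\sum_i|s_i| .$$
This function is convex on each orthant of the cube, so it attains its maximum on $\{0,\pm1\}^\nu$. It is zero at the origin.

Consider any other such point, with $p$ entries $+1$ and $p'$ entries $-1$. Let $d$ be the number of edges of $G$ that join opposite signs. The function equals
$$d-m\big[(\nu-p-p')(p+p')+(p-p')^2\big]-(k_0-\tfrac12)\frac{p+p'}\nu .$$
This is negative unless $p=p'=\nu/2$, in which case it equals $d-k_0+1/2$. The isolated vertices allow every cut of $G$ to be completed to such a balanced one. Both claims follow. ∎

### B. A program for this function

**Lemma 5.** Given $0<\varepsilon<1$, one can construct a program $\Pi$ and numbers $K_1$ and $0<a_1\le1$ such that
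$$|\mathrm{OPT}(\Pi)-K_1-a_1F^*|\le a_1\varepsilon,\qquad |\mathrm{OPT}_0(\Pi)-K_1|\le a_1\varepsilon .$$
Its only variables are two uniform signs and two standard Gaussians, all independent and all revealed at stage 1. Its size, $|K_1|$ and $1/a_1$ are polynomial in the size of $G$ and $1/\varepsilon$.

**Proof:** Call the variables $\sigma_1,\sigma_2,Z,u$. Let $N$ be a large integer. Put $h=N^{-8}$ and $L=N^{72}$, and define $u_0\ge1$ by $\Pr(|u|>u_0)=h$. In this proof, $O_G(\cdot)$ hides a polynomial in the size of $G$ that does not depend on $N$.

*Construction.* The variable $\zeta=\sigma_1Z$ is standard Gaussian and independent of the signs. Let $\pi_0=1/\sum_am_a$. Partition the real line into intervals $D_a$, one for each item, with $\Pr(\zeta\in D_a)=\pi_0m_a$. Take the continuous convex function that vanishes at zero and has slopes $1,2,3,\dots$ on the successive intervals. Let $\ell_a$ be the affine function that agrees with it on $D_a$.

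List the slots in order. Immediately before slot $l$, insert an *entry* for every item whose interval $I_a$ starts at $l$. Immediately after slot $l$, insert an *exit* for every item whose interval ends at $l$. Number the entries and exits $t=1,\dots,T$. A slot belongs to stage $t$ if it lies between numbers $t$ and $t+1$.

At the entry of item $a$, put $p_t=\ell_a(\zeta)$ and $e_t=0$. At its exit, put
$$p_t=\ell_a(\zeta)-\frac{1-\chi_a\sigma_1\sigma_2}2,\qquad e_t=\frac{\pi_0\theta_a}4 .$$
Then $p_{t+1}-p_t=b_t+\sigma_1W_t$, where $b_t$ is a constant and $W_t$ is linear in $(Z,\sigma_2)$.

For $t<T$, the output $Y_t$ has one coordinate $\sigma_{(l)}$ for each of the $n_t$ slots $l$ of that stage. Here $\sigma_{(l)}=\sigma_1$ for odd $l$ and $\sigma_{(l)}=\sigma_2$ for even $l$. The output has one further coordinate, $N^{-1}\sigma_1-N^{-5}W_t/2$. Set
$$\mu_t=n_t+N^{-2}+N^{-6}b_t-N^{-8}(e_{t+1}-e_t).$$
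For $t\le T$, the rewards at zero offsets then sum to
$$S_t:=\sum_{i<t}(\mu_i-\|Y_i\|^2)=N^{-6}(p_t-p_1)-N^{-8}e_t-\frac{N^{-10}}4\sum_{i<t}W_i^2 . \tag{7}$$
The last stage has reward $L(u_0^2-u^2)$.

*Step 1: the last stage determines which paths reach the end.* Give the stages $t<T$ their best offsets when treating $\mathrm{OPT}$, and zero offsets when treating $\mathrm{OPT}_0$. Their total payoff is $O_G(1)$ for every $\tau$.

With offset $\sqrt L\,c$, the last stage pays
$$Lf(c)-L\,\mathbb E\big[\,|u_0^2-(u-c)^2|\,\mathbf 1(\mathcal B)\big],\qquad f(c)=\mathbb E\big(u_0^2-(u-c)^2\big)^+ .$$
Here $\mathcal B$ is the symmetric difference of $\{\tau>T\}$ and $\{|u-c|\le u_0\}$.

We have $f(c)=\int_0^{u_0}2v\Pr(|u-c|\le v)\,dv$, and each integrand is largest at $c=0$. The part $v\le1$ shows that $f(0)-f(c)$ is at least a constant times $\min(c^2,1)$. Also, $\Pr(|u_0^2-(u-c)^2|\le d)\le2d$ for every $d>0$.

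It suffices to consider strategies whose last-stage payoff is within $O_G(1)$ of $Lf(0)$. For these strategies, the preceding bounds and Markov's inequality show that $|c|$ and $\Pr(\mathcal B)$ are $O_G(L^{-1/2})$.

Redefine $\tau$ on an event of probability $O_G(L^{-1/2})$ so that
$$\{\tau>T\}=\{|u|\le u_0\}, \tag{8}$$
and set $c=0$. This is allowed because every variable is known at stage 1. The last stage now pays its maximum $Lf(0)$.

The denominators in (1) are at least $1/2$ before and after the change. By Cauchy–Schwarz, the payoff of the other stages changes by $O_G(L^{-1/4})=h^2O_G(N^{-2})$. We may therefore impose (8).

*Step 2: the remaining objective.* Let $\mathbb E'$ and $\Pr'$ denote conditioning on $|u|>u_0$. Under this conditioning, $\tau$ is an arbitrary randomized function of $(\sigma,Z)$ with values in $\{1,\dots,T\}$.

For $t<T$, the event $|u|\le u_0$ contributes nothing to $\mathbb E[Y_t\mathbf 1(\tau>t)]$, and $\Pr(\tau>t)\ge1-h$. Put $p^*=\max_tp_t$ and
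$$K_1=Lf(0)+(1-h)\mathbb ES_T+hN^{-6}\mathbb E(p^*-p_1).$$
By (1) and (7), the payoff with the best offsets is $K_1+h^2(\Psi(\tau)+O_G(N^{-2}))$, where
$$\Psi(\tau)=-N^2\mathbb E'(p^*-p_\tau)-\mathbb E'e_\tau+\sum_l\Big(\mathbb E'\big[\sigma_{(l)}\mathbf 1(\tau\text{ is listed after }l)\big]\Big)^2 .$$
With zero offsets, the last sum is absent. The supremum of the remaining terms is zero, attained by stopping at the entry of the item $a$ with $\zeta\in D_a$. This proves the claim about $\mathrm{OPT}_0$ for large $N$, with $a_1$ as chosen below.

*Step 3: identification of $F$.* For $\zeta$ in the interior of $D_a$, the entry of $a$ maximizes $p_t$. The exit of $a$ also does if $\sigma_1\sigma_2=\chi_a$. Every other time loses at least $\min(1,\operatorname{dist}(\zeta,\partial D_a))$.

If $\Psi(\tau)\ge0$, then $\mathbb E'(p^*-p_\tau)\le2\nu/N^2$. The variable $\zeta$ is within $1/N$ of an endpoint with probability $O_G(1/N)$. Hence $\Pr'(p_\tau<p^*)=O_G(1/N)$. Moving these stops to maximizing times loses $O_G(1/N)$ in $\Psi$. We may thus assume $p_\tau=p^*$.

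For such a rule, define $s_a$ by
$$\mathbb E'[\sigma_1\mathbf 1(\tau=\text{exit of }a)]=\frac{\pi_0m_a}4s_a .$$
Then $|s_a|\le1$, and the exit of $a$ is used with probability at least $\pi_0m_a|s_a|/4$. Every $s$ in the cube is attained with equality in all these probability bounds: for each item, use its exit only when $\sigma_1$ has the sign of $s_a$.

The indicator that $\tau$ is listed after $l$ equals a function of $\zeta$ plus
$$\sum_{a:\,l\in I_a}\mathbf 1(\tau=\text{exit of }a).$$
The function of $\zeta$ is independent of $\sigma_{(l)}$ and contributes nothing. At the exit of $a$, we have $\sigma_{(l)}=\chi_a^{\,l+1}\sigma_1$. It follows that
$$\sup_\tau\Psi(\tau)=(\pi_0/4)^2F^*+O_G(1/N).$$
Take $a_1=(h\pi_0/4)^2$ and a sufficiently large polynomial $N$. ∎

## V. Reformulation as an estimation problem and hardness

This section realizes Gaussian programs as remote estimation problems. We first make a single transmission nearly optimal, and then remove the time variation.

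### A. One-packet designs

Consider standard Gaussian blocks $\xi_1,\dots,\xi_H$, causal linear outputs $Y_1,\dots,Y_H$, and real numbers $e_1,\dots,e_H$. Add a standard Gaussian scalar $g_0$ to $\xi_1$, and add the coordinate $\Lambda g_0$ to $Y_H$.

In the *auxiliary problem*, the sensor knows $\xi_1,\dots,\xi_k$ at time $k$, together with any side information independent of the blocks. A packet may contain anything the sensor knows. The cost is
$$\mathbb E\sum_{k=1}^H\big(\|Y_k-\hat Y_k\|^2+(\kappa+e_k)\gamma_k\big).$$
Define the prediction costs
$$\Gamma_t=\sum_{k>t}\mathbb E\big\|Y_k-\mathbb E[Y_k\mid\xi_1,\dots,\xi_t]\big\|^2 .$$
They are nonincreasing in $t$ and do not depend on $\Lambda$.

A *one-packet design* transmits exactly once, at a stopping time $\tau\le H$. It uses estimates $c_k$ before $\tau$ and linear prediction from $\tau$ on. Its cost is
$$B(c,\tau)=\kappa+\mathbb E\Big[\sum_{k<\tau}\|Y_k-c_k\|^2+\Gamma_\tau+e_\tau\Big]. \tag{9}$$

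**Lemma 6.** Given $\varepsilon>0$, there are integers $\kappa$ and $\Lambda$, polynomially bounded in the size of the data and $1/\varepsilon$, with the following property. Every design costs at least $B(c,\tau)-\varepsilon$, where $\tau$ is the minimum of $H$ and its first transmission time, and $c_k$ are its estimates before the first packet.

**Proof:** Take $\kappa\ge2\max_k|e_k|$. Let $\beta_0$ be the probability of no transmission, and let $\beta_2$ be the probability of at least two. The communication cost is at least
$$\kappa+\mathbb Ee_\tau-2\kappa\beta_0+\kappa\beta_2/2 .$$

When no packet is sent, the estimate of $\Lambda g_0$ is a constant. The density of $g_0$ is at most $(2\pi)^{-1/2}$, so this coordinate costs at least $\pi\Lambda^2\beta_0^3/6\ge\Lambda^2\beta_0^3/2$.

Now condition on the sensor's information at a first transmission $\tau=t<H$. Let $p$ be the conditional probability of a second transmission. If none occurs, all later estimates take values fixed by the conditioning.

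The vector $X$ of differences between the later outputs and these values is conditionally Gaussian. It satisfies $\mathbb E\|X\|^2\ge\Gamma_t$ and $\mathbb E\|X\|^4\le3(\mathbb E\|X\|^2)^2$. By Cauchy–Schwarz, the later error costs at least $\Gamma_t(1-\sqrt{3p})^+$. Jensen's inequality bounds its average below by $\mathbb E\Gamma_\tau-\Gamma_1\sqrt{3\beta_2}$.

The total cost minus $B(c,\tau)$ is therefore at least
$$\Big(\frac{\Lambda^2\beta_0^3}2-2\kappa\beta_0\Big)+\Big(\frac{\kappa\beta_2}2-\Gamma_1\sqrt{3\beta_2}\Big)\ge-\frac{4\kappa^{3/2}}\L−\frac{3\Gamma_1^2}{2\kappa}$$
with $\L=\Lambda$. Choose $\kappa$ first and then $\Lambda$. ∎

### B. Time-invariant realization

**Lemma 7.** Let $\Pi$ be a Gaussian program whose coefficients are rational with a common denominator $d$. Given $\varepsilon>0$, one can construct an instance of Problem 1 and a rational number $K_2$ such that
$$|J^*-K_2+\mathrm{OPT}(\Pi)|\le\varepsilon,\qquad |J^K-K_2+\mathrm{OPT}_0(\Pi)|\le\varepsilon .$$
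The matrix $A$ is nilpotent, and Assumptions 1 and 2 hold. All dimensions, numerators and denominators are polynomial in the size of $\Pi$, $d$ and $1/\varepsilon$.

**Proof:** *Step 1: a constant price.* Put $H=T+1$ and $e_k=0$. Choose an integer $D$ with $D^2\ge\max_t|\mu_t|$. For $t=2,\dots,H$, add a new scalar to $\xi_t$ and append $D$ times that scalar to $Y_H$. Then
$$d_t:=\Gamma_t-\Gamma_{t+1}-\mu_t\ge0\qquad(t\le T).$$

For a large integer $j$, add to $\xi_1$ independent standard Gaussian vectors $g_t$ of dimension $\lfloor j^2d_t\rfloor$. Append $g_t/j$ to $Y_t$. This leaves every $\Gamma_t$ unchanged.

For any event $\mathcal S$, we have $\|\mathbb E[g_t\mathbf 1(\mathcal S)]\|^2\le\Pr(\mathcal S)$. Also, $\operatorname{Var}\|g_t\|^2\le2j^2d_t$. With either their best offset or zero offset, the new coordinates therefore cost
$$d_t\Pr(\mathcal S)+O\big((1+\sqrt{d_t})/j\big)$$
on $\mathcal S$. Apply this to $\mathcal S=\{\tau>t\}$ in (9), and use
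$$\sum_{t<\tau}d_t+\Gamma_\tau=\Gamma_1-\sum_{t<\tau}\mu_t .$$

Choose $j$, and then $\kappa$ and $\Lambda$ as in Lemma 6. With $K_2=\kappa+\Gamma_1$, the auxiliary optimum is within $\varepsilon/2$ of $K_2-\mathrm{OPT}(\Pi)$. If the estimates before the first packet must be zero, it is within $\varepsilon/2$ of $K_2-\mathrm{OPT}_0(\Pi)$. In both cases, one-packet designs achieve the upper bound.

*Step 2: the system.* Stack the blocks into $\xi$, and write $Y_k=M_k\xi$. The state consists of registers $r^0,\dots,r^H$, each of the dimension of $\xi$, and an output register $o$. Outputs are padded with zeros to a common dimension. For a small $\varrho>0$, define $A$ by
$$r^0\leftarrow0,\qquad r^i\leftarrow r^{i-1}\quad(1\le i\le H),\qquad o\leftarrow\varrho^{-1}\sum_{i=1}^HM_ir^{i-1}.$$
The matrix $C$ reads $o$ and the first $i$ blocks of each $r^i$. Then $A^{H+1}=0$. The pair $(A,C)$ is observable, because $o$ is read and every other register passes through the fully read register $r^H$.

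Let $\bar x_0(\xi)$ have $r^0=\varrho\xi$ and all other entries zero. The initial state is $\bar x_0(\xi)$ plus an independent $\mathcal N(0,\varsigma^2I)$ vector. Take $Q=R=\varsigma^2I$.

For $1\le k\le H$, the noiseless state $\bar x_k(\xi)=A^k\bar x_0(\xi)$ has $r^k=\varrho\xi$, $o=Y_k$, and all other entries zero. It vanishes for $k>H$.

Below, *small* means bounded in $L^2$, uniformly in time, by $\varsigma$ times a polynomial in the other parameters, including $1/\varrho$. Since $A$ is nilpotent and all its powers are polynomially bounded, $x_k-\bar x_k(\xi)$ is small.

*Step 3: lower bounds.* The measurements up to time $k\le H$ are functions of $\xi_1,\dots,\xi_k$ and of noise independent of $\xi$. Any design for Problem 1 thus gives an auxiliary design, by retaining its estimates of $o$. For the Kalman-like estimator, these estimates are zero before the first packet.

Let $J$ and $J_{\rm aux}$ be the two costs. The triangle inequality gives
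$$\sqrt{J/\alpha^H}\ge\sqrt{J_{\rm aux}}-\big\|(o_k-Y_k)_{k\le H}\big\|_2 ,$$
and the last term is small. The lower bounds follow from Step 1 when $1-\alpha$ and $\varsigma$ are sufficiently small.

*Step 4: upper bounds.* At time $k$, the reading of block $k$ of $r^k$ is $\varrho\xi_k$ plus Gaussian noise of covariance $(k+2)\varsigma^2I$. Normalize this reading to unit covariance and call it $\xi'_k$. The vectors $\xi'_k$ are independent. Hence $\xi'$ has exactly the law of $\xi$, and $\xi'-\xi$ is small.

Run a one-packet rule from Step 1 on $\xi'$. Before the packet, estimate $o$ by $c_k$ and the other registers by zero. From time $\tau$ on, use $A^{k-\tau}\hat x^L_\tau$. If $c=0$, this is the Kalman-like estimator.

Put $m_t(\xi)=\mathbb E[\bar x_t(\xi)\mid\xi_1,\dots,\xi_t]$. The conditional expectation of $x_t$ given $\xi_1,\dots,\xi_t$ and all the noise differs from $m_t(\xi')$ by a small term. Conditioning further on the measurements is an $L^2$ contraction that fixes $m_t(\xi')$. Hence $\hat x^L_t-m_t(\xi')$ is small for each $t\le H$.

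There are only $H$ possible values of $\tau$. Up to a small term, the actual estimation error therefore equals the error of the same design in the noiseless system driven by $\xi'$. In that system, the error in $o$ is the auxiliary error. The other registers contribute at most $H\varrho^2\dim\xi$ in total, and there is no error after time $H$.

The infinite tail multiplies the squared small terms by at most $1/(1-\alpha)$. Choose $1-\alpha$ and $\varrho$, and then $\varsigma$, as reciprocals of sufficiently large polynomially bounded integers. ∎

### C. The hardness theorems

**Theorem 1.** Given a maximum cut instance $(G,k_0)$ and an integer $r\ge2$, one can construct an instance of Problem 1 and rational numbers $J_0$ and $\Delta>0$ such that

1) $|J^K-J_0|\le\Delta/r$;

2) $J^*\le J_0-\Delta$ if the cut instance is positive;

3) $J^*\ge J_0-\Delta/r$ if it is negative.

The system satisfies Assumptions 1 and 2, and $A$ is nilpotent. The running time and all dimensions, numerators and denominators are polynomial in the size of $G$ and $r$.

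Consequently, Problem 1 is strongly NP-hard. Unless P = NP, $J^*$ has no fully polynomial approximation scheme, and no polynomial-time algorithm approximates $J^K-J^*$ within a constant factor.

**Proof:** Let $\varepsilon=\eta/(40r)$. Apply Lemma 5 with tolerance $\varepsilon$, and then Lemma 3 with tolerance $a_1\varepsilon$. Let $a$ be the product of the two scale factors. We obtain a Gaussian program with 16 variables and a number $K$ such that
$$|\mathrm{OPT}-K-aF^*|\le2a\varepsilon,\qquad|\mathrm{OPT}_0-K|\le2a\varepsilon .$$

Round its coefficients to a common, polynomially bounded denominator. By Lemma 1, this can be done while changing each optimum by at most $a\varepsilon$. Apply Lemma 7 with tolerance $a\varepsilon$, and let $J_0$ be a rational approximation of $K_2-K$ within $a\varepsilon$. Then
$$|J^K-J_0|\le5a\varepsilon,\qquad|J^*-J_0+aF^*|\le5a\varepsilon .$$

Choose $\Delta\in[a\eta/8,a\eta/4]$ to be the reciprocal of an integer. Since $5a\varepsilon\le\Delta/r$, Lemma 4 gives the three assertions. Only a fixed number of polynomial constructions have been composed, so the size bounds hold.

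With $r=2$, an approximation of $J^*$ to inverse-polynomial relative error decides the cut instance. For general $r$, the signaling gain is at least $\Delta(1-1/r)$ in the positive case and at most $2\Delta/r$ in the negative case. A sufficiently large constant $r$ excludes any given approximation factor. ∎

The state dimension in Theorem 1 grows because the construction stores time variation in registers and keeps the price constant. Without these two requirements, a fixed dimension suffices.

**Theorem 2.** Consider the fully observed process
$$x_0=0,\qquad x_k=x_{k-1}+w_k\in\mathbb R^{17},$$
with independent $w_k\sim\mathcal N(0,Q_k)$ and the cost
$$\mathbb E\sum_{k=1}^H\big(\|M_k(x_k-\hat x_k)\|^2+\kappa_k\gamma_k\big).$$
The input lists the matrices $Q_k$ and $M_k$, which may be singular, and the prices $\kappa_k>0$. Define $J^*$ and $J^K$ as before, with $A=I$ and $\hat x_k^L=x_k$. Then assertions 1)–3) of Theorem 1, its polynomial size bounds and its hardness conclusions hold for this model.

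**Proof:** Take the rounded 16-variable program from the preceding proof. Apply Lemma 6 with $H=T+1$ and
$$e_t=-\Gamma_t-\sum_{i<t}\mu_i .$$
By (9), $B(c,\tau)$ equals $\kappa$ minus the payoff of the program.

The variable $g_0$ is the seventeenth coordinate. Let $Q_k$ be the coordinate projection onto block $k$, write $Y_k=M_kx_k$, and put $\kappa_k=\kappa+e_k$.

Every design in this model is an auxiliary design. Conversely, the best offsets are conditional means of $Y_k$, so they lie in the range of $M_k$. The required one-packet designs can therefore be implemented, and they are Kalman-like when $c=0$. The remainder of the proof of Theorem 1 applies with $K_2=\kappa$. ∎

**Remark 1.** The relative gaps in both theorems are inverse polynomial, with large exponents. The theorems do not exclude approximating $J^*$ to a fixed relative accuracy in polynomial time. Also, the negative instances have a very small signaling gain, which need not be zero.

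## VI. Illustrative example

Two small calculations show the mechanisms at work.

First, apply Lemma 2 with $z=0$ to a continuation with constant reward $V=1$. The quantity that determines the payoff is $g(z+5)+g(z-5)$. It equals $1\,769\,472$ at $z=0$ and $1\,792\,000$ at $z=4$, so $q(0)=225.28$ and $q(4)=0$.

With zero offsets, the payoff is $O(\varepsilon)$. Shifting the estimate of $s$ in stage 4 by four has the same effect as setting $z=4$, and the payoff becomes $1-O(\varepsilon)$. The opposite shift is equally good. Thus a centered Gaussian program can already force a choice between two biased estimators.

Second, consider three vertices and one edge $e$ joining vertices 1 and 3. The terms inside the squares of $F$ are as follows.

| Slot | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| Vertex term | $s_1$ | $s_1$ | $s_2$ | $s_2$ | $s_3$ | $s_3$ |
| Edge term | $0$ | $-\eta s_e$ | $\eta s_e$ | $-\eta s_e$ | $\eta s_e$ | $0$ |

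The cross terms sum to $2\eta s_e(s_3-s_1)$. The edge passes vertex 2 without interacting with it. This cancellation allows two random signs to carry an arbitrary graph along the time axis.

## VII. Summary and conclusions

Computing the optimal discounted cost of event-triggered estimation is strongly NP-hard for linear time-invariant Gaussian systems, when the dimension, the discount factor and the initial covariance are inputs. The signaling gain is NP-hard to approximate within any constant factor. For finite-horizon models with time-varying data, both conclusions hold in dimension 17. Unless P = NP, an efficient procedure for the optimal cost of a restricted trigger family, such as that of [1], therefore has no fully polynomial extension to Problem 1.

The time-invariant construction relies on the transient of the local filter and on a discount factor close to one. The complexity with a steady-state local filter, with a fixed discount factor, or under the average cost criterion is not settled here.

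## References

[1] X. Bian, H. Chen, and X. R. Li, "Exploration into optimal state estimation with event-triggered communication," arXiv:2309.08070, 2023.

[2] Y. Xu and J. P. Hespanha, "Optimal communication logics in networked control systems," in *Proc. IEEE Conf. Decision and Control*, 2004.

[3] R. Cogill, S. Lall, and J. P. Hespanha, "A constant factor approximation algorithm for event-based sampling," in *Proc. American Control Conf.*, 2007.

[4] G. M. Lipsa and N. C. Martins, "Remote state estimation with communication costs for first-order LTI systems," *IEEE Trans. Autom. Control*, vol. 56, no. 9, 2011.

[5] A. Nayyar, T. Başar, D. Teneketzis, and V. V. Veeravalli, "Optimal strategies for communication and remote estimation with an energy harvesting sensor," *IEEE Trans. Autom. Control*, vol. 58, no. 9, 2013.

[6] A. Molin and S. Hirche, "Event-triggered estimation of linear systems: An iterative algorithm and optimality properties," arXiv:1203.4980, 2012.

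[7] S. Park and N. C. Martins, "Individually optimal solutions to a remote state estimation problem with communication costs," in *Proc. IEEE Conf. Decision and Control*, 2014.

[8] T. Soleymani, J. S. Baras, S. Hirche, and K. H. Johansson, "Value of information in feedback control: Global optimality," *IEEE Trans. Autom. Control*, vol. 68, no. 6, 2023.

[9] C. H. Papadimitriou and J. N. Tsitsiklis, "Intractable problems in control theory," *SIAM J. Control Optim.*, vol. 24, no. 4, 1986.

[10] H. Zhang, R. Ayoub, and S. Sundaram, "Sensor selection for Kalman filtering of linear dynamical systems: Complexity, limitations and greedy algorithms," *Automatica*, vol. 78, 2017.

[11] M. R. Garey, D. S. Johnson, and L. Stockmeyer, "Some simplified NP-complete graph problems," *Theoretical Computer Science*, vol. 1, no. 3, 1976.
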